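# Causal tail coefficient for compound extremes in time series with unknown lags, arbitrary signs and hidden components

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal tail coefficient asks whether an extreme of one series is always accompanied by an extreme of another. Yin, Sykulski and Veraart proved that their compound coefficient equals one exactly when there is a causal link. Their theorem concerns bivariate autoregressions with non-negative links and a common innovation tail, and the weights must sit on the true causal lags. We prove this dichotomy for a single coefficient, fixed in advance, with no sign restriction and no knowledge of the lags. It holds in all stable bivariate vector autoregressions, in a large class of nonlinear ones, and for almost all link strengths in additive systems with any number of hidden series. The innovations that drive the candidate cause must be no heavier than its own, and a conditional version lifts this requirement for observed series. The coefficient is optimal in two senses. No impact function that omits even one lag has the same property, and in vector autoregressions it detects causality whenever the joint law of the two series implies causality. We also give a consistent rank test that needs no mixing assumption.

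## 1 Introduction

Large shocks spread through river networks, markets and power systems, and the way they spread carries causal information. If $X$ drives $Y$, then whatever makes $X$ extreme should also make $Y$ extreme. If it does not, some extremes of $X$ come from its own noise and leave $Y$ untouched.

Causal tail coefficients (CTCs) turn this asymmetry into a number in $[0,1]$. They were introduced for structural causal models by Gnecco et al. (2021) and carried over to time series by Bodik et al. (2024). Yin et al. (2025) let the response be a compound event, described by a weighted impact function. Their main result, Theorem 1, says that the compound CTC equals one if $X$ causes $Y$ and is smaller otherwise.

That theorem has four restrictions. There are only two series, their innovations have the same tail, all links are non-negative, and the weights vanish on the non-causal lags. The last presupposes part of the answer, and the third cannot simply be dropped. With negative coefficients, the response of $Y$ to a shock can be over while $X$ is still extreme, so that a true cause is missed. Both time series papers exclude such linear models by an extra hypothesis, and Bodik et al. (2024, Section 3.1) leave the signed nonlinear case open.

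We remove these restrictions by using all lags at once. A maximum of ranks over infinitely many lags is typically equal to one whatever the causal structure. A weighted geometric mean of tail probabilities does not degenerate in this way, yet it still reacts to an extreme at any single lag. This leads to the following results.

- One coefficient identifies causality in signed bivariate models of every order, with an explicit gap in the non-causal case (Theorem 1). No lag can be omitted (Theorem 2).
- The dichotomy extends to nonlinear systems with feedback and hidden series. After conditioning on a calm history, observed series may have heavier tails than the cause (Theorem 3 and Corollary 1).
- In vector autoregressions we compute the coefficient for all weights, and show that no functional of the law of $(X,Y)$ can certify causality in more models (Theorem 4).
- The rank estimator yields a consistent test (Theorem 5).

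Section 2 sets up the models and Section 3 reviews earlier coefficients. Section 4 contains the identification results, Section 5 the test and Section 6 three examples. Section 7 discusses what remains open. All proofs are in the supplementary material.

## 2 Preliminaries

Let $W_t=(W^1_t,\dots,W^d_t)$, $t\in\mathbb Z$, have $X$ and $Y$ among its components. We use $X$ and $Y$ as indices too. The other components may be hidden. We assume that
$$W^l_t=f_l\big((W^j_{t-i})_{(j,i)\in \mathrm{pa}(l)},\ \varepsilon^l_t\big),\qquad \mathrm{pa}(l)\subseteq\{1,\dots,d\}\times\{1,\dots,q\}. \tag{2.1}$$
The $f_l$ are measurable. The innovations $\varepsilon^l_t$ are mutually independent, with laws depending only on $l$. The vector $W_t$ is a fixed measurable function of $(\varepsilon_t,\varepsilon_{t-1},\dots)$, so the process is stationary. For the candidate cause we assume throughout that
$$X_t=\mu_t+\varepsilon^X_t,\qquad H(v):=\mathbb P(|\varepsilon^X_0|>v)\ \text{ is regularly varying with index }-\theta<0,$$
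where $\mu_t$ is a function of the parents of $X_t$. An innovation $\varepsilon^j$ is *dominated* if $\mathbb P(|\varepsilon^j_0|>v)=O(H(v))$. The letter $C$ denotes constants that may change from line to line.

A pair $\nu=(j,i)\in\mathrm{pa}(l)$ is a *link* from $j$ to $l$ with lag $i$. Links with different endpoints are distinct. A *route* is a sequence of consecutive links, possibly empty, and its *delay* is the sum of their lags. A series with a route to $X$ is an *ancestor* of $X$. We say that $X$ *causes* $Y$ if there is a route from $X$ to $Y$. For $d=2$ this is the notion of Granger causality used by Yin et al.

A link into $l$ is *unbounded* if $|f_l|\to\infty$ as the modulus of the corresponding argument tends to infinity, for all values of the other parents and all values of the innovation outside a fixed null set. When the $f_l$ and the innovations are non-negative, all arguments may be restricted to $[0,\infty)$.

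The model is *additive* if
$$W^l_t=\sum_{\nu=(j,i)\in\mathrm{pa}(l)}g_\nu(W^j_{t-i})+\varepsilon^l_t .$$
It is a vector autoregression (VAR) if the $g_\nu$ are non-zero linear maps. A set $G$ of series is *stable* in either of two cases.

1. The equations of $G$ are linear, and their coefficient matrices $A_i$, restricted to $G\times G$, satisfy $\det(I-\sum_iA_iz^i)\ne0$ for $|z|\le1$.
2. For $l\in G$ we have $|W^l_t|\le C(1+|\varepsilon^l_t|)+\sum_{(j,i)\in\mathrm{pa}(l)}(B_i)_{lj}|W^j_{t-i}|$, with non-negative matrices $B_i$ such that $\sum_iB_i$, restricted to $G\times G$, has spectral radius below one.

The model is stable if the set of all series is. Every set closed under taking parents is then stable as well. In a stable VAR we write $W^l_t=\sum_j\sum_{i\ge0}\psi_{lj}(i)\varepsilon^j_{t-i}$. These coefficients decay geometrically, and we set $\psi_{lj}(i)=0$ for $i<0$.

Finally, put
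$$\bar F_j(y)=\mathbb P(|W^j_0|\ge y),\qquad V^j_t=\bar F_j(|W^j_t|),\qquad U_t=1-V^Y_t .$$
Then $\mathbb P(V^j_t\le x)\le x$ for $x\in[0,1]$. For continuous margins, $U_t=F_{|Y|}(|Y_t|)$.

## 3 Existing work on causal tail coefficients

Gnecco et al. (2021) showed that $\lim_{v\to\infty}\mathbb E[F_Y(Y)\mid X>v]$ identifies ancestors in heavy-tailed linear structural models. For independent samples from acyclic models, this theory has since been extended to homogeneous mechanisms (Routh and Bai, 2026; Routh, 2026), to unequal tail indices (Leimenstoll and Schienle, 2026), and to asymptotic inference (Bücher and Krali, 2026).

For time series, Bodik et al. (2024) use $\max_{s\le p}F_Y(Y_s)$ over a forward window. Yin et al. (2025) replace the maximum by the impact function of Firth (2002). For VARs with negative coefficients, both papers pass to absolute values and assume the *extremal causal condition*: for some $r\le q$, $\psi_{XX}(i)\neq0$ implies $\psi_{YX}(i+r)\ne0$. Their results on confounding concern one common cause in a linear model.

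Bodik and Pasche (2024) condition on the exact history of the other series. When no relevant series is hidden, this characterizes Granger causality for unbounded links, in one or both tails and without regular variation. Their results on hidden confounders concern stochastic recurrence equations. Our main coefficient conditions only on $|X_0|>v$, and it allows nonlinear hidden dynamics.

Like most of this literature, we rely on the principle that a heavy-tailed sum is large because of a single term.

## 4 The compound causal tail coefficient over all lags

### 4.1 Impact function

Let $w=(w_s)_{s\in\mathbb Z}$ be non-negative weights with sum one and support $\operatorname{supp}w$. Let $\alpha\in(0,\infty]$ and $c=1-e^{-\alpha}$. For $u\in[0,1]^{\mathbb Z}$ define
$$h(u;w,\alpha)=\frac1c\Big[1-\prod_{s\in\operatorname{supp}w}(1-cu_s)^{w_s}\Big].$$
This is Firth's function with infinitely many arguments. The case $\alpha=\infty$ is the formula of Blalock (1982).

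**Definition 1.** With $U=(U_s)_{s\in\mathbb Z}$, the *compound CTC* from $X$ to $Y$ is
$$\Gamma_{X\to Y}(w,\alpha)=\limsup_{v\to\infty}\ \mathbb E\big[h(U;w,\alpha)\ \big|\ |X_0|>v\big].$$
We call $(w,\alpha)$ *full* if $\alpha=\infty$ and $w_s>0$ for every $s\in\mathbb Z$.

For continuous margins, finite $\alpha$ and weights on $\{1,\dots,p\}$, this is the coefficient $\Gamma_{|X|\to h(|Y|)}(p)$ of Yin et al. The upper limit spares us an existence assumption. Whenever we prove that the coefficient equals one, it is a true limit.

One full choice is $\alpha=\infty$ with $w_s\propto(1+|s|)^{-2}$. Negative lags are included because $X_0$ may be extreme owing to an old shock whose effect on $Y$ has already passed.

### 4.2 Properties of the coefficient

**Theorem 1.** *Let $(X,Y)$ follow a stable bivariate model of any order in which both innovations enter additively. If $Y$ causes $X$, assume that $\varepsilon^Y$ is dominated. If there are links from $X$ to $Y$, assume that the one with the smallest lag is unbounded, as is automatic in a VAR. Then $M=\limsup_{v\to\infty}\mathbb P(|X_0|>v)/H(v)$ is finite, and:*

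*(a) If $X$ causes $Y$, then $\Gamma_{X\to Y}(w,\alpha)=1$ for every full $(w,\alpha)$.*

*(b) If $X$ does not cause $Y$, then $\Gamma_{X\to Y}(w,\alpha)\le1-1/(eM)$ for every $(w,\alpha)$.*

The mechanisms need not be monotone, continuous or additive across lags, and the extremal causal condition is not required. The constant $e$ is sharp. For independent continuous white noises, $M=1$ and $1-\Gamma_{X\to Y}(w,\infty)=\prod_s(1+w_s)^{-1}$, which tends to $1/e$ as $\max_sw_s\to0$.

The next result shows that the window and the impact function had to be changed in exactly this way.

**Theorem 2.** *Fix a continuous innovation law whose modulus has a regularly varying tail of negative index, and consider all stable bivariate VARs in which both innovations have this law. The equivalence*
$$\Gamma_{X\to Y}(w,\alpha)=1\iff X\text{ causes }Y$$
*holds throughout this class if and only if $(w,\alpha)$ is full. Moreover, it fails if $h$ is replaced by any measurable function $[0,1]^{\mathbb Z}\to[0,1]$ that does not depend on some coordinate.*

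### 4.3 Extension to confounders

We now allow any $d$. Let $O$ be a set of observed series, possibly empty, and define the event of a calm history by
$$A=\Big\{V^j_{-i}>\frac1{4|O|(1+i)^2}\ \text{ for all }j\in O,\ i\ge0,\ (j,i)\ne(X,0)\Big\}.$$
A union bound gives $\mathbb P(A)\ge1-\pi^2/24>1/2$.

**Definition 2.** The *conditional compound CTC* is
$$\Gamma_{X\to Y\mid O}(w,\alpha)=\limsup_{v\to\infty}\ \mathbb E\big[h(U;w,\alpha)\ \big|\ |X_0|>v,\ A\big].$$

For $O=\emptyset$ we have $A=\Omega$ and recover Definition 1. The idea of discarding times with an extreme confounder history comes from the filtering estimator of Yin et al. (2025, Section S3.8).

We use two conditions, which Propositions 1 and 2 derive from the structural equations.

**Assumption 1.** There are $\rho\in(0,1)$, $C_0>0$ and a set $J\ni X$ of ancestors of $X$ with dominated innovations such that, almost surely on $A$,
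$$|X_0|\le S:=C_0\Big(1+\sum_{j\in J}\sum_{i\ge0}\rho^i|\varepsilon^j_{-i}|\Big).$$

**Assumption 2.** For each $j\in J$ there is $r_j\ge0$ such that, for every $y$,
$$\mathbb P(|Y_{r_j}|\le y,\ |\varepsilon^j_0|>v)=o(H(v)).$$

**Theorem 3.** *Under Assumption 1, $M=\limsup_{v\to\infty}\mathbb P(|X_0|>v\mid A)/H(v)$ lies in $[1,\infty)$, and:*

*(a) If Assumption 2 holds, then $\Gamma_{X\to Y\mid O}(w,\alpha)=1$ for every full $(w,\alpha)$. If $Y\in O$, it suffices that $\alpha=\infty$ and $w_s>0$ for all $s\ge1$.*

*(b) If $X$ does not cause $Y$, then $\Gamma_{X\to Y\mid O}(w,\alpha)\le1-\mathbb P(A)/(eM)$ for every $(w,\alpha)$.*

Let $G$ be the set of series outside $O$ that have a non-empty route to $X$ with no intermediate series in $O$. Only the innovations of $G$ need to be dominated.

**Proposition 1.** *Assumption 1 holds with $J=G\cup\{X\}$ in each of the following cases.*

*(i) The set $G$ is stable, its innovations are dominated, the series in $O$ have a finite absolute moment of some positive order, and $|X_t|\le C(1+|\varepsilon^X_t|+\sum_{(j,i)\in\mathrm{pa}(X)}|W^j_{t-i}|)$.*

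*(ii) The set $G$ is empty, and $\mu_t$ is a locally bounded function of the parents.*

*In particular, it holds with $O=\emptyset$ in every stable model in which the ancestors of $X$ have dominated innovations.*

**Proposition 2.** *Suppose that Assumption 1 holds and that $X$ causes $Y$. Then Assumption 2 holds in each of the following cases.*

*(i) For every $j\in J$, the innovation of $j$ enters additively, the route of least delay from $j$ to $Y$ is unique, and its links are unbounded.*

*(ii) The model is additive, with non-negative innovations and non-negative unbounded links.*

*(iii) The model is a stable VAR with $\psi_{Yj}\not\equiv0$ for all $j\in J$. This is automatic if $d=2$ or if the coefficients are non-negative.*

*(iv) The model is additive with $g_\nu=a_\nu\varphi_\nu$, where for some $\beta\in(0,1]$*
$$|\varphi_\nu(x)-\varphi_\nu(x')|\le C(1+|x-x'|)\ \text{ for all }x,x',\qquad|\varphi_\nu(x)|\ge|x|^\beta\ \text{ for large }|x|,$$
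*and the real vector $a=(a_\nu)$ lies outside a Lebesgue null set. This set depends only on the links, the $\varphi_\nu$ and the innovation laws.*

*In cases (iii) and (iv), if all series and innovations have a finite absolute moment of some positive order, then for some $\delta>0$*
$$\mathbb E|Y_0|^\delta<\infty,\qquad\mathbb P(|Y_{r_j}|\le v^\delta,\ |\varepsilon^j_0|>v)=O(v^{-\delta}H(v))\quad(j\in J). \tag{4.1}$$

Case (iv) is a nonlinear tail analogue of the fact that almost all linear models are faithful (Spirtes et al., 2000). The usual argument with zeros of polynomials does not apply, because exact cancellations can occur on an open set of parameters (Example 3).

**Corollary 1.** *(a) Consider stable models of any dimension with links as in Proposition 2(iv), in which the ancestors of $X$ have dominated innovations. For almost every $a$ and every full $(w,\alpha)$, we have $\Gamma_{X\to Y}(w,\alpha)=1$ if and only if $X$ causes $Y$.*

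*(b) Let $d=2$ and $O=\{X,Y\}$. Let $\mu_t$ be a locally bounded function of the parents, and let the earliest link from $X$ to $Y$, if there is one, be unbounded. If $w_s>0$ for all $s\ge1$, then $\Gamma_{X\to Y\mid O}(w,\infty)=1$ if and only if $X$ causes $Y$.*

In (a), every series other than $X$ and $Y$ may be hidden, and hidden series may receive feedback from both. In (b), $\varepsilon^Y$ may be arbitrarily heavy and may enter multiplicatively. Part (b) is close to the unconfounded result of Bodik and Pasche (2024). It uses regular variation, but conditions on one event of probability above $1/2$ in place of an exact history.

**Remark.** For $O=\emptyset$, Theorem 3 and its proof remain valid for upper tails: replace $|X_0|$ and $|Y_s|$ by $X_0$ and $Y_s$, and $|\varepsilon|$ by $\max(\varepsilon,0)$. The heavy-tailed VARs of Yin et al. satisfy the resulting Assumption 1 because $\psi\ge0$. When $X$ causes $Y$ they satisfy Assumption 2, because each $\psi_{Yj}$ has a positive term.

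### 4.4 Exact value and completeness in vector autoregressions

Let $\mathcal M$ be the class of stable VARs, of any dimension and order, in which
$$\mathbb P(|\varepsilon^j_0|>v)/H(v)\to\kappa_j\in[0,\infty)\quad\text{for every }j.$$
Hidden series may have zero innovations. Put
$$M=\sum_{j}\sum_{i\ge0}\kappa_j|\psi_{Xj}(i)|^\theta,\qquad\pi_{j,i}=\frac{\kappa_j|\psi_{Xj}(i)|^\theta}M,\qquad T_{j,i}=\{s:\psi_{Yj}(s+i)\ne0\}.$$
Let $U^{j,i}$ be $U$ with the coordinates in $T_{j,i}$ replaced by one.

**Theorem 4.** *Consider a model in $\mathcal M$.*

*(a) We have $\mathbb P(|X_0|>v)\sim MH(v)$. For every $(w,\alpha)$, the limit in Definition 1 exists and*
$$\Gamma_{X\to Y}(w,\alpha)=\sum_{j,i}\pi_{j,i}\,\mathbb E\,h(U^{j,i};w,\alpha).$$
*For $\alpha<\infty$, it equals one if and only if $\operatorname{supp}w\subseteq T_{j,i}$ whenever $\pi_{j,i}>0$. For $\alpha=\infty$, it equals one if and only if $\operatorname{supp}w$ meets $T_{j,i}$ whenever $\pi_{j,i}>0$.*

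*(b) Let $(w,\alpha)$ be full. Then $\Gamma_{X\to Y}(w,\alpha)=1$ if and only if $X$ causes $Y$ in every model of $\mathcal M$ that gives the process $(X,Y)$ the same law.*

Part (a) is the time series form of the mixture formulas of Gnecco et al. (2021) and Bücher and Krali (2026); see also Bodik et al. (2024, Proposition 2). It turns the weight assumption of Yin et al. into a necessary and sufficient condition. With non-negative coefficients and finite $\alpha$, the coefficient equals one exactly when every weighted lag is the delay of a route from $X$ to $Y$. Necessity follows from $(j,i)=(X,0)$, and sufficiency from concatenating routes.

Part (b) needs no faithfulness or genericity assumption. If a full coefficient misses a cause, then a non-causal model reproduces the entire law of $(X,Y)$, in the bulk as well as the tails. The proof exchanges the innovation of $X$ with that of another series. Such exchanges are familiar from linear non-Gaussian models with latent variables (e.g. Salehkaleybar et al., 2020).

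### 4.5 Extension to several effect series

For an effect vector $(Y^1,\dots,Y^m)$, index the weights by series and lag, and take $O=\emptyset$. Lemma 1 below holds for any countable index set, so the proof of Theorem 3 is unchanged. Here $X$ causes the vector if it causes some component, and the component used in Assumption 2 may depend on $j$.

## 5 Estimation and hypothesis testing

Take $O=\emptyset$, $\alpha=\infty$ and a sample $(X_t,Y_t)_{t\le n}$. Let
$$\hat V_t=\frac1n\#\{1\le s\le n:|Y_s|\ge|Y_t|\}\quad(1\le t\le n),$$
and set $\hat V_t=1$ for all other $t$. Let $K_n$ contain the times of the $k$ largest $|X_t|$, with ties broken arbitrarily. Define
$$\hat\Gamma_n=1-\frac1k\sum_{t\in K_n}\hat D_t,\qquad\hat D_t=\prod_s\hat V_{t+s}^{\,w_s}.$$

**Theorem 5.** *Let Assumption 1 hold, let all weights be positive, and let $k\to\infty$ with $k/n\to0$. Put $L=\log(n/k)$.*

*(a) If $X$ does not cause $Y$, then $\limsup_n\mathbb P(1-\hat\Gamma_n\le\tau)\le eM\tau$ for every $\tau>0$.*

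*(b) Under Assumption 2, $\hat\Gamma_n\to1$ in probability.*

*(c) If (4.1) holds and $w_s\ge c_1(1+|s|)^{-\zeta}$ for some $c_1>0$ and $\zeta>1$, then for some $c_2>0$*
$$1-\hat\Gamma_n=O_{\mathbb P}\big(\exp(-c_2L^{1/(1+\zeta)})\big).$$

*Consequently, the test that rejects non-causality when $1-\hat\Gamma_n\le1/L$ has type I error tending to zero. Under the conditions of (c), its power tends to one.*

The test uses neither the lag order, the tail index nor the number of hidden series. It allows $k=\lfloor\sqrt n\rfloor$ and assumes no rate of convergence for the empirical margins.

## 6 Examples

All innovations in this section are standard Cauchy.

**Example 1** (the model of Bodik et al., 2024, Example 2). Let
$$X_t=\tfrac12X_{t-1}+\varepsilon^X_t,\qquad Y_t=X_{t-1}-\tfrac12X_{t-2}+\varepsilon^Y_t.$$
Here $\pi_{X,i}=2^{-i-1}$ and $T_{X,i}=\{1-i\}$. By Theorem 4, every forward window gives a value below one in both directions. With all weight on lag one, both values are $3/4$. A full coefficient gives $\Gamma_{X\to Y}=1$ and $\Gamma_{Y\to X}\le1-1/(2e)<0.82$.

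**Example 2.** Let
$$X_t=\varepsilon^X_t,\qquad Y_t=\tfrac12Y_{t-1}+X_{t-1}-\tfrac12X_{t-2}+\varepsilon^Y_t.$$
Both lags are causal and the extremal causal condition holds with $r=1$. However, $T_{X,0}=\{1\}$, so $w_1=w_2=1/2$ and finite $\alpha$ give $\Gamma_{X\to Y}<1$. Thus weights on causal lags do not suffice in signed models, and Theorem 2 of Yin et al. needs the condition in Theorem 4(a). A full coefficient equals one.

**Example 3.** Let $Z$ be hidden white noise, let $\varphi(x)=x\{2+\sin\log(1+|x|)\}$, and let
$$X_t=a_1Z_{t-1}+\varepsilon^X_t,\qquad Y_t=a_2X_{t-1}-a_3\varphi(Z_{t-2})+\varepsilon^Y_t .$$
Whenever $1<a_1a_2/a_3<3$, there are arbitrarily large shocks to $Z$ whose two effects on $Y$ cancel exactly. By Corollary 1(a), a full coefficient still equals one for almost every $a$.

## 7 Discussion and conclusion

With the Blalock impact function and positive weight on every lag, the compound CTC identifies causality without information on signs or lags. Within Firth's family these are the only choices that do so. In the linear class $\mathcal M$, they detect every causal relation implied by the law of the observed pair.

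Three limitations remain. First, hidden series that feed $X$ must have dominated innovations. Heavier hidden confounders are known to produce spurious coefficients equal to one (Bodik et al., 2024; Leimenstoll and Schienle, 2026). Second, Theorem 5 covers only the unconditional coefficient. Third, its guarantees are pointwise and asymptotic, and the rate in part (c) is slow. We have not studied finite-sample performance or the best choice of positive weights.

---

# Supplementary material

## S1 Theoretical results

### S1.1 Time series models

**Proof of Proposition 1.** Every parent of $X$, or of a member of $G$, lies in $G\cup O$.

In case (ii), the finitely many parents of $X_0$ belong to $O$. On $A$ they are bounded by deterministic constants, because $\bar F_j(y)\to0$. Hence $|X_0|\le C+|\varepsilon^X_0|$ on $A$.

In case (i), stack $q$ consecutive values of the series in $G$, or of their moduli under the second kind of stability. This gives a first-order recursion, or a coordinatewise inequality, whose companion matrix has spectral radius below one. For the second kind, this holds because a zero of $\det(I-\sum_iB_iz^i)$ with $|z|\le1$ would force $\sum_iB_i$ to have spectral radius at least one.

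Iterate the recursion. The initial term tends to zero in probability by stationarity. Inserting the result in the bound for $X_0$ gives, for some $\rho<1$,
$$|X_0|\le C\Big(1+|\varepsilon^X_0|+\sum_{i\ge1}\rho^i\Big[\sum_{j\in G}|\varepsilon^j_{-i}|+\sum_{j\in O}|W^j_{-i}|\Big]\Big).$$
For $j\in O$, Markov's inequality gives $\bar F_j(y)\le Cy^{-\delta}$ for some $\delta>0$. Thus $|W^j_{-i}|\le C(1+i)^{2/\delta}$ on $A$, and these terms sum to at most a constant. ∎

**Proof of Proposition 2.** Fix $j\in J$. It has a route to $X$, and hence to $Y$. Let $W(z)$ be the trajectory obtained by setting $\varepsilon^j_0=z$ and running (2.1) from time zero. The family $(W(z))_z$ is independent of $\varepsilon^j_0$, and $W=W(\varepsilon^j_0)$. Therefore
$$\mathbb P(|Y_r|\le y,\ |\varepsilon^j_0|>v)\le\mathbb P(|\varepsilon^j_0|>v)\sup_{|z|>v}\mathbb P(|Y_r(z)|\le y). \tag{S1}$$
So it suffices that $|Y_r(z)|\to\infty$ almost surely as $|z|\to\infty$, for some $r$. By induction on $t$, the value $W^l_t(z)$ does not depend on $z$ unless some route from $j$ to $l$ has delay $t$.

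*(i)* Let the route of least delay visit $j=l_0,l_1,\dots,l_m=Y$ at times $0=t_0<\dots<t_m$. Suppose that a parent of $W^{l_p}_{t_p}$ other than $W^{l_{p-1}}_{t_{p-1}}$ depended on $z$. A route through that parent, continued along the given route, would be a second route of delay $t_m$. So all other arguments of $f_{l_p}$ are free of $z$. Since $|W^j_0(z)|\to\infty$ and the links are unbounded, induction on $p$ gives $|Y_{t_m}(z)|\to\infty$ almost surely.

*(ii)* We have $W^j_0(z)\ge z$. Along any route to $Y$, each value is at least the link function applied to the preceding value. All of them therefore tend to infinity with $z$.

*(iii)* Choose $r$ with $\psi_{Yj}(r)\ne0$. Then $Y_r(z)=\psi_{Yj}(r)z+Y_r(0)$. Under the moment condition, (S1) with $y=v^{1/2}$ and Markov's inequality give (4.1). The coefficient $\psi_{Yj}(r)$ is the sum, over routes of delay $r$, of the products of their coefficients. It is non-zero at the least delay if the coefficients are positive or if that route is unique. Uniqueness for $d=2$ is checked in the proof of Theorem 1.

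*(iv)* For each $l$ reachable from $j$, let $t_l$ be the least delay of a route from $j$ to $l$. Define deterministic functions by $x_j(z)=z$ and, for $l\neq j$,
$$x_l(z)=\sum_{\nu=(l',i)\in\mathrm{pa}(l):\ t_{l'}+i=t_l}a_\nu\varphi_\nu(x_{l'}(z)). \tag{S2}$$
The links into $l$ that are absent from this sum have arguments free of $z$ at time $t_l$. Induction on $t_l$ and the increment bound on $\varphi_\nu$ give
$$|W^l_{t_l}(z)-x_l(z)|\le R_l\quad\text{for all }z. \tag{S3}$$
Here $R_l$ is a constant multiple of one plus a finite sum of moduli of series values and innovations, none of which depends on $\varepsilon^j_0$.

Now draw $a$ uniformly from a cube with sides $[-K,K]$. Follow one route $j=l_0,\dots,l_m=Y$ of least delay, with links $\nu_1,\dots,\nu_m$. Each $\nu_p$ appears in the sum (S2) for $l_p$. The functions $x_{l'}$ in that sum involve only links ending at series reached before time $t_{l_p}$, so they do not involve $a_{\nu_p}$. Hence $x_{l_p}(z)$ is affine in $a_{\nu_p}$, with slope $\sigma_p=\varphi_{\nu_p}(x_{l_{p-1}}(z))$. Given the other coordinates of $a$, the probability that $|x_{l_p}(z)|<|\sigma_p|^{1/2}$ is at most $|\sigma_p|^{-1/2}/K$.

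Put $b=(\beta/2)^m$. For large $|z|$, induction on $p$ shows that $|x_{l_p}(z)|\ge|z|^{(\beta/2)^p}$ for all $p\le m$, except on a set of $a$ of probability at most $C|z|^{-b}$. Define
$$Q_a(v)=\mathbb P\big(|\varepsilon^j_0|>v,\ |x_Y(\varepsilon^j_0)|<|\varepsilon^j_0|^b\big).$$
By Fubini's theorem, the average of $Q_a(v)$ over the cube is $O(v^{-b}H(v))$. So $\sum_{n\ge1}2^{nb/2}Q_a(2^n)/H(2^n)$ has finite average, and is finite for almost every $a$. Since $Q_a$ is non-increasing and $H$ is regularly varying, $Q_a(v)=O(v^{-b/2}H(v))$ for such $a$. Letting $K$ run through the integers covers almost every $a$ in the whole space.

With $r=t_Y$, (S3) and independence give
$$\mathbb P(|Y_r|\le y,\ |\varepsilon^j_0|>v)\le Q_a(v)+\mathbb P(|\varepsilon^j_0|>v)\,\mathbb P(R_Y\ge v^b-y).$$
For fixed $y$ this is $o(H(v))$. Under the moment condition, $R_Y$ has a finite moment of positive order, and $y=v^{b/2}$ gives (4.1). ∎

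### S1.2 Properties of the impact function

Write $D=1-h(U;w,\infty)=\prod_{s\in\operatorname{supp}w}(V^Y_s)^{w_s}$.

**Lemma 1.** *(i) $0\le h(u;w,\alpha)\le h(u;w,\infty)\le1$, and $h$ is non-decreasing in each $u_s$.*

*(ii) For $\alpha<\infty$, $h$ is continuous under coordinatewise convergence. It equals one if and only if $u_s=1$ for all $s\in\operatorname{supp}w$.*

*(iii) $D>0$ almost surely, and $\mathbb E[D\mid A]\ge\mathbb P(A)/e$ for every event $A$ of positive probability.*

The constant $e$ is the one in Mattner's rule for combining dependent $p$-values by their geometric mean; see Vovk and Wang (2020).

*Proof.* Let $P(c)=\prod_s(1-cu_s)^{w_s}$. Each finite partial product is concave in $c\in[0,1]$, since its exponents sum to at most one. Hence so is $P$, and $P(c)\ge1-c+cP(1)$. This gives the comparison in (i); the rest of (i) is immediate.

For $c<1$, the terms $\log(1-cu_s)$ are bounded, so continuity follows by dominated convergence. Also $P(c)\ge1-c$, with equality exactly when all weighted coordinates equal one. This proves (ii).

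For (iii),
$$\mathbb E[-\log V^Y_s\mid A]\le\int_0^\infty\min\{1,e^{-x}/\mathbb P(A)\}\,dx=1-\log\mathbb P(A).$$
The same bound holds for $\mathbb E[-\log D\mid A]$, and Jensen's inequality gives the lower bound. Taking $A=\Omega$ shows that $D>0$ almost surely. ∎

### S1.3 Properties of the compound causal tail coefficient

We use Potter's bound (Resnick, 1987, Proposition 0.8(ii)): $H(xy)\le2y^{-\theta/2}H(x)$ for all $y\ge1$ and all sufficiently large $x$. We write $\mathbb E[Z;B]$ for $\mathbb E[Z\mathbf 1_B]$.

**Lemma 2.** *Let $S$ be as in Assumption 1. Put $\gamma=(1-\sqrt\rho)/(2dC_0)$, $\lambda=\rho^{\theta/4}$ and*
$$B_{j,i}(v)=\{|\varepsilon^j_{-i}|>\gamma v\rho^{-i/2}\}.$$
*For large $v$, we have $\{S>v\}\subseteq\bigcup_{j\in J,\,i\ge0}B_{j,i}(v)$ and $\mathbb P(B_{j,i}(v))\le C\lambda^iH(v)$ for all $j\in J$ and $i\ge0$. In particular, $\mathbb P(S>v)=O(H(v))$.*

*Proof.* Outside the union, $S\le C_0+v/2$. Domination and Potter's bound give $\mathbb P(B_{j,i}(v))\le C\lambda^iH(\gamma v)$, and $H(\gamma v)=O(H(v))$. ∎

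**Lemma 3.** *Let $(Z,R)$ be independent of $\varepsilon^X_t$, with $0\le Z\le1$, and let $b\ne0$. Then*
$$\liminf_{v\to\infty}\frac{\mathbb E[Z;\,|b\varepsilon^X_t+R|>v]}{H(v)}\ge|b|^\theta\,\mathbb EZ .$$

*Proof.* For $\delta>0$, the numerator is at least $\mathbb E[Z;|R|\le\delta v]\,H((1+\delta)v/|b|)$. Let $v\to\infty$ and then $\delta\to0$. ∎

**Proof of Theorem 3.** All lags are positive, so $(\mathbf 1_A,\mu_0)$ is a function of the innovations other than $\varepsilon^X_0$. Lemmas 2 and 3 give
$$(\mathbb P(A)-o(1))H(v)\le\mathbb P(A,\ |X_0|>v)\le CH(v). \tag{S4}$$
Hence $1\le M<\infty$.

*(a)* By (S4), it suffices to show that $\mathbb E[D\mathbf 1_A;|X_0|>v]=o(H(v))$. Lemma 2 gives
$$\frac{\mathbb E[D\mathbf 1_A;|X_0|>v]}{H(v)}\le\sum_{j\in J}\sum_{i\ge0}\frac{\mathbb E[D\mathbf 1_A;B_{j,i}(v)]}{H(v)},$$
and the $(j,i)$ term is at most $C\lambda^i$. By dominated convergence, it remains to show that each term tends to zero.

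Fix $(j,i)$, put $s=r_j-i$, and split according to whether $|Y_s|\le y$. By stationarity and Assumption 2,
$$\mathbb P(|Y_s|\le y,\ B_{j,i}(v))\le\mathbb P(|Y_{r_j}|\le y,\ |\varepsilon^j_0|>\gamma v)=o(H(v)).$$
If $w_s>0$, then $D\le\bar F_Y(y)^{w_s}$ on $\{|Y_s|>y\}$. The upper limit of the term is then at most $C\bar F_Y(y)^{w_s}$, which tends to zero as $y\to\infty$. If $Y\in O$ and $s\le0$, then $A\cap\{|Y_s|>y\}$ is empty for large $y$, so no condition on $w_s$ is needed.

*(b)* The set of ancestors of $Y$ is closed under taking parents and does not contain $X$. By induction on time, its values from time zero on are functions of $(W_t)_{t<0}$ and of its own innovations. Thus $(D\mathbf 1_A,\mu_0)$ is independent of $\varepsilon^X_0$. Lemma 1(i), Lemma 3 and Lemma 1(iii) give
$$1-\Gamma_{X\to Y\mid O}(w,\alpha)\ge\liminf_{v\to\infty}\frac{\mathbb E[D\mathbf 1_A;|X_0|>v]}{\mathbb P(A,\ |X_0|>v)}\ge\frac{\mathbb E[D\mid A]}M\ge\frac{\mathbb P(A)}{eM}.\qquad∎$$

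**Proof of Theorem 1 and Corollary 1.** Proposition 1 supplies Assumption 1 in every case, so Theorem 3(b) settles the non-causal direction.

Suppose that $X$ causes $Y$ and $d=2$. Every route from $X$ to $Y$ contains a link from $X$ to $Y$, and all lags are positive. So the earliest such link is the unique route of least delay. From $Y$ to itself, the unique route of least delay is the empty one. Proposition 2(i) and Theorem 3(a) now give Theorem 1(a). They also give Corollary 1(b), where $J=\{X\}$. For Corollary 1(a), use Proposition 2(iv) instead. ∎

**Proof of Theorem 2.** Full pairs have the property by Theorem 1. For the converse, consider for $r\ge1$ the stable model
$$X_t=\tfrac12X_{t-1}+\varepsilon^X_t,\qquad Y_t=X_{t-r}-\tfrac12X_{t-r-1}+\varepsilon^Y_t=\varepsilon^X_{t-r}+\varepsilon^Y_t .$$
Here $X$ causes $Y$, the $U_s$ are independent and uniform, and $\mathbb P(|X_0|>v)=O(H(v))$. The innovation $\varepsilon^X_{-i}$ enters $X_0$ with coefficient $2^{-i}$. Among the $Y_s$ it affects only $Y_{r-i}$.

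Suppose that $h$ does not depend on coordinate $s_0$. If $\mathbb Eh(U)=1$ for independent uniforms, the equivalence fails for a pair of independent white noises. Otherwise, choose $r\ge\max(1,s_0)$ and $i=r-s_0$. Then $Z=1-h(U)$ has positive mean and does not involve $\varepsilon^X_{-i}$. By Lemma 3 the coefficient is below one, although $X$ causes $Y$. This proves the last assertion, and it covers all $w$ with a zero entry.

It remains to treat positive weights with $\alpha<\infty$. Take $r=1$, and let $U'$ be $U$ with $U_1$ replaced by one. By Lemma 1, $1-h(U)\ge Z:=1-h(U')>0$ almost surely. Since $Z$ does not involve $\varepsilon^X_0$, Lemma 3 again gives a coefficient below one. ∎

**Proof of Theorem 4.** *(a)* For $\sigma=(j,i)$ write $\chi_\sigma=\psi_{Xj}(i)\varepsilon^j_{-i}$, so that $X_0=\sum_\sigma\chi_\sigma$. For $x>0$,
$$\mathbb P(|\chi_\sigma|>xv)/H(v)\to M\pi_\sigma x^{-\theta}.$$

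We first bound the tail of $X_0$ from above. Let $R_m$ be the sum of the terms with $i\ge m$. Then $|R_m|$ is at most $\rho^m$ times a variable distributed as $S$, for suitable $\rho$ and $C_0$. Fix $\delta\in(0,1/2)$. If $|X_0|>v$, then one of three events occurs:

- $|R_m|>\delta v$;
- one of the other $dm$ terms exceeds $(1-2\delta)v$ in modulus;
- two of those terms exceed $\delta v/(dm)$ in modulus.

The last has probability $O(H(v)^2)$. By Lemma 2,
$$\limsup_{v\to\infty}\frac{\mathbb P(|X_0|>v)}{H(v)}\le C\delta^{-\theta}\rho^{m\theta}+(1-2\delta)^{-\theta}M .$$
Letting $m\to\infty$ and then $\delta\to0$ bounds this upper limit by $M$.

Next take $\sigma=(j,i)$ with $\pi_\sigma>0$, and let $E_\sigma=\{|\chi_\sigma|>(1+\delta)v\}$. Hold the other innovations fixed and let $|\varepsilon^j_{-i}|\to\infty$. Then $U_s\to1$ for $s\in T_\sigma$, while the other $U_s$ do not change. It follows that $h(U)\to h(U^\sigma)$. For finite $\alpha$ this is Lemma 1(ii). For $\alpha=\infty$, either a weighted coordinate tends to one, so that $h(U)\to1$, or no weighted coordinate changes. By independence and bounded convergence,
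$$\mathbb E[h(U)\mid E_\sigma]\to\mathbb Eh(U^\sigma).$$

Independence also gives
$$\mathbb P(E_\sigma,\ |X_0|\le v)\le\mathbb P(E_\sigma)\,\mathbb P(|X_0-\chi_\sigma|>\delta v)=o(H(v)),$$
and $\mathbb P(E_\sigma\cap E_{\sigma'})=o(H(v))$ for $\sigma\neq\sigma'$. Sum over a finite set of $\sigma$, then enlarge the set and let $\delta\to0$. This yields
$$\liminf_{v\to\infty}\frac{\mathbb E[h(U);|X_0|>v]}{MH(v)}\ge\sum_\sigma\pi_\sigma\mathbb Eh(U^\sigma),$$
and the same inequality with $1-h$ in place of $h$. The two right-hand sides add up to one. By the upper bound, both inequalities are equalities and both lower limits are limits. This proves the tail equivalence and the formula.

The criteria for the value one follow from Lemma 1(ii) and (iii), since $U_s<1$ almost surely.

*(b)* The coefficient depends only on the law of $(X,Y)$. If it equals one, Theorem 3(b) and Proposition 1 show that $X$ causes $Y$ in every model of $\mathcal M$ with that law.

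Suppose that it is below one. By (a), some $j$ has $\kappa_j>0$, $\psi_{Xj}\not\equiv0$ and $\psi_{Yj}\equiv0$. Since $\psi_{YY}(0)=1$, we have $j\ne Y$. We construct a non-causal model in which $\varepsilon^j$ becomes the innovation of $X$.

Let $\Psi_{ll'}(z)=\sum_i\psi_{ll'}(i)z^i$, and let $\Delta(z)$ be the determinant of the autoregressive matrix polynomial. Then $\Delta(0)=1$, $\Delta$ has no zero in the closed unit disc, and each $\Delta\Psi_{ll'}$ is a polynomial. Write $\Psi_{Xj}(z)=bz^m\phi(z)$ with $b\ne0$ and $\phi(0)=1$. Define
$$N_t=(\varepsilon^l_{t+1})_{l\notin\{j,Y\}},\qquad\tilde W_t=(N_t,Y_t,X_t),\qquad\xi_t=(N_t,\varepsilon^Y_t,b\varepsilon^j_{t-m}).$$
With $\mathsf B$ the backshift operator, $\tilde W_t=\Theta(\mathsf B)\xi_t$, where
$$\Theta(z)=\begin{pmatrix}I&0&0\\(z\Psi_{Yl}(z))_l&\Psi_{YY}(z)&0\\(z\Psi_{Xl}(z))_l&\Psi_{XY}(z)&\phi(z)\end{pmatrix}.$$
The matrix $P=\Delta\Theta$ is polynomial and lower triangular, with $P(0)=I$. Put $R_t=\tilde W_t-\xi_t$. From $\Delta(\mathsf B)\tilde W_t=P(\mathsf B)\xi_t$ we obtain
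$$\tilde W_t=\Lambda_t+\xi_t,\qquad R_t=\Lambda_t,\qquad\Lambda_t:=(1-\Delta(\mathsf B))\tilde W_t+(P(\mathsf B)-I)(\tilde W_t-R_t).$$
Only positive lags occur in $\Lambda_t$. So $(\tilde W,R)$ is a VAR with independent innovations $(\xi,0)$.

In the coordinates $(\tilde W,\tilde W-R)$, its matrix polynomial is block triangular with diagonal blocks $\Delta(z)I$ and $I$. Hence it is stable. The modulus of the new innovation of $X$ has tail asymptotic to $\kappa_j|b|^\theta H(v)$, so the model belongs to $\mathcal M$.

By the triangularity of $P$, the series $X$ and the last component of $R$ feed only themselves and each other. Thus $X$ does not cause $Y$ in the new model, while the process $(X,Y)$ is unchanged. ∎

### S1.4 Asymptotic results for the estimator

**Proof of Theorem 5.** Given $x>0$, regular variation lets us choose $v_n\to\infty$ with $nH(v_n)/k\to x$. Then $\log v_n\sim L/\theta$. Let $N_n=\#\{t\le n:|X_t|>v_n\}$.

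*A lower bound.* Let $(Z_1,\dots,Z_n)\in[0,1]^n$ be independent of $(\varepsilon^X_1,\dots,\varepsilon^X_n)$, with $n^{-1}\sum_tZ_t\ge z_0$ for a constant $z_0$. We claim that
$$\frac1k\sum_{t\le n}Z_t\mathbf 1\{|X_t|>v_n\}\ge xz_0-o_{\mathbb P}(1). \tag{S5}$$
Fix $\delta'>0$ and put $I_t=\mathbf 1\{|\varepsilon^X_t|>(1+\delta')v_n\}$. Given the $Z_t$, the sum $\sum_tZ_tI_t$ has mean at least $(xz_0(1+\delta')^{-\theta}-o(1))k$ and variance $O(k)$. If $I_t=1$ and $|X_t|\le v_n$, then $|\mu_t|>\delta'v_n$. As $\mu_t$ is independent of $\varepsilon^X_t$, the expected number of such times is $o(k)$. The inequalities of Chebyshev and Markov give (S5), since $\delta'$ is arbitrary.

*(a)* The $p$-th largest $|Y_t|$ has $\hat V_t\ge p/n$. Hence
$$\frac1n\sum_{t\le n}(-\log\hat V_t)\le\frac1n\log\frac{n^n}{n!}\le1.$$
The weights sum to one, so $n^{-1}\sum_{t\le n}(-\log\hat D_t)\le1$ as well. By Jensen's inequality, $n^{-1}\sum_{t\le n}\hat D_t\ge1/e$.

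Since $X$ does not cause $Y$, the vector $(Y_1,\dots,Y_n)$ is independent of $(\varepsilon^X_1,\dots,\varepsilon^X_n)$. So (S5) applies with $Z_t=\hat D_t$. On $\{N_n\le k\}$, all exceedance times belong to $K_n$, and therefore $1-\hat\Gamma_n\ge x/e-o_{\mathbb P}(1)$. For $x>e\tau$, Markov's inequality gives
$$\limsup_n\mathbb P(1-\hat\Gamma_n\le\tau)\le\limsup_n\mathbb P(N_n>k)\le Mx .$$
Let $x\downarrow e\tau$.

*(b) and (c).* Take $x=2$. By (S5) with $Z_t=1$, we have $N_n\ge k$ with probability tending to one. In that case $|X_t|>v_n$ for all $t\in K_n$.

For an integer $m\ge\max(1,\max_jr_j)$ and $y>0$, put
$$\omega_m=\min_{|s|\le m}w_s,\qquad p(y)=\mathbb P(|Y_0|>y),\qquad\eta_n(y)=\max_{j\in J}\frac{\mathbb P(|Y_{r_j}|\le y,\ |\varepsilon^j_0|>\gamma v_n)}{H(v_n)}.$$
By Markov's inequality, with probability at least $1-\sqrt{p(y)}$, every sample time $t$ with $|Y_t|>y$ has $\hat V_t\le\sqrt{p(y)}$.

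Call a sample time $t$ *bad* if $|X_t|>v_n$ and either $t\notin(m,n-m]$ or $\max_{|s|\le m}|Y_{t+s}|\le y$. Let $N'_n$ count the bad times. With probability at least $1-\sqrt{p(y)}-o(1)$,
$$1-\hat\Gamma_n\le p(y)^{\omega_m/2}+N'_n/k. \tag{S6}$$
Cover $\{|X_0|>v_n\}$ by the events of Lemma 2. For $i\le m$ we have $|r_j-i|\le m$, and the events with $i>m$ have total probability at most $C\lambda^mH(v_n)$. Hence
$$\mathbb EN'_n/k\le C\big(m/n+m\,\eta_n(y)+\lambda^m\big). \tag{S7}$$

For (b), let $n\to\infty$, then $y\to\infty$, then $m\to\infty$ in (S6) and (S7).

For (c), take $y=(\gamma v_n)^\delta$ and $m=\lceil L^{1/(1+\zeta)}\rceil$. By (4.1), the quantities $p(y)$, $\eta_n(y)$ and $1/n$ are all at most $e^{-c_3L}$ for some $c_3>0$ and all large $n$. Moreover, $L\omega_m$ and $m$ are both at least a positive multiple of $L^{1/(1+\zeta)}$. Then (S6), (S7) and Markov's inequality give the stated rate.

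This rate is $o(1/L)$, so the power of the test tends to one. Its type I error tends to zero by (a), because $1/L\to0$. ∎
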